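# Igniting Network Expansion on random reaction networks with the fewest additional compounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Below a critical availability $\rho_c$ of nutrients, Network Expansion on a random reaction network can stall at low activity although a high-activity state exists. We determine, up to constant factors, how many optimally chosen compounds must be added to reach that state. We consider networks of $M$ compounds whose reactions have one or two substrates and one or two products. They lie at a small fixed distance $\varepsilon$ below a non-degenerate spinodal with $0<\rho_c<1$, and $M\to\infty$. Random nutrients would be needed in a number of order $\varepsilon M$. First, we prove that no choice of compounds, external or internal, succeeds with fewer than a constant times $\varepsilon^{3/2}M/\sqrt{\log(1/\varepsilon)}$. Next, we give a polynomial-time algorithm that attains this order using nutrients only.

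## I. INTRODUCTION

Much of what a large chemical network can produce is decided by its stoichiometry alone. Network Expansion (NE) exploits this through a Boolean rule [1]: a reaction fires when all its substrates are available, and its products then become available. The final set of available compounds is called the scope.

Seganti, Ricci-Tersenghi and De Martino [2] related NE to a family of Boolean constraint satisfaction problems [3], and computed its phase diagram on random reaction networks (RRNs). They call the above rule, started from the nutrients, the propagation of external inputs (PEI). In their region III, PEI can stall far below the largest stationary state. They also observe that in applications the propagation is helped by assuming a few further compounds, such as water, to be present. Their threshold refers to nutrients supplied at random. One may therefore ask how far it can be lowered by a small number of well-chosen compounds.

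We use the following form of the RRN ensemble. There are $M$ compounds and $N=\lfloor\lambda M/(1+q)\rfloor$ reactions. Each reaction has two substrate slots with probability $q$ and one otherwise, and independently the same holds for its product slots. Every slot holds an independent, uniformly random compound. A compound with no producer is a *nutrient*. Each nutrient is available with probability $\rho$ (denoted $\rho_{\rm in}$ in [2]) and is *absent* otherwise. We write $\Sigma(A)$ for the scope when the compounds of a set $A$, the *seeds*, are made available as well, and we put $\Sigma=\Sigma(\emptyset)$.

Finding a smallest seed set for prescribed targets is NP-hard on general networks [4]. On random structures, the closest results concern contagious sets in bootstrap percolation. Random seeds are well understood [5, 6]. For optimal seeds in Erdős–Rényi graphs of large mean degree, Feige, Krivelevich and Reichman [7] showed that the gain over random seeds is of the order of the logarithm of the degree. Angel and Kolesnik [8] improved the lower bound by combining large deviations with a union bound over seed sets. At fixed degree there are cavity computations [9, 10] and analyses of greedy heuristics [11]. We know of no earlier determination of the optimal order as a discontinuous threshold is approached.

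Here we obtain that order for NE. It contains the square root of a logarithm, and the matching lower bound requires more than a union bound over seed sets. Section II states the result and explains the scaling. Section III describes the algorithm and the obstruction to improving it. The proofs are in the Appendix.

## II. SEEDING NETWORK EXPANSION

### A. The problem

The density of available compounds obeys the mean-field equation $\gamma=f(\gamma)$ of [2], where
$$
f(x)=\rho e^{-\lambda}+1-e^{-\lambda\tau(x)},\qquad \tau(x)=(1-q)x+qx^2 .
$$
We assume that the lower branch ends at a non-degenerate spinodal. That is, there are $\rho_c,\gamma_c\in(0,1)$ such that
$$
f(\gamma_c)=\gamma_c,\qquad f'(\gamma_c)=1,\qquad f''(\gamma_c)>0\qquad\text{at }\rho=\rho_c. \tag{1}
$$
For the example $\lambda=3$, $q=0.87$ of [2], one finds $\gamma_c\simeq0.138$ and $\rho_c\simeq0.80$.

From now on $\rho=\rho_c-\varepsilon$, with $\varepsilon>0$ small, and $\delta=\sqrt\varepsilon$. The letters $c,C$ denote positive constants that depend only on $\lambda$ and $q$ and may change from line to line. The symbol $\asymp$ means equality up to such constants. "With high probability" (w.h.p.) and $o(1)$ refer to $M\to\infty$ at fixed $\varepsilon$.

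The function $f''$ changes sign at most once, and $f(1)<1$. Hence $f$ has exactly three fixed points $\gamma_-<\gamma_u<\gamma_+$ in $[0,1]$. We have $f(x)<x$ between the first two and $f(x)>x$ between the last two. Taylor expansion at $\gamma_c$ gives
$$
\gamma_u-\gamma_-\asymp\delta,\qquad 1-f'(\gamma_-)\asymp\delta,\qquad \gamma_+-\gamma_-\asymp1. \tag{2}
$$
PEI stops at density $\gamma_-$ (Lemma 1). To leave the lower branch by raising $\rho$, one must supply about $e^{-\lambda}\varepsilon M$ further nutrients.

**Theorem.** *Assume (1), and put*
$$
s(\varepsilon)=\frac{\varepsilon^{3/2}}{\sqrt{\log(1/\varepsilon)}} .
$$
*There are $c,C,\varepsilon_0>0$, depending only on $\lambda$ and $q$, such that for every fixed $\varepsilon\in(0,\varepsilon_0)$ the following hold w.h.p.*

*(i) Every set $A$ of at most $c\,s(\varepsilon)M$ compounds satisfies $|\Sigma(A)|\le(\gamma_-+3\sqrt\varepsilon)M$.*

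*(ii) A polynomial-time algorithm finds a set $A$ of at most $C\,s(\varepsilon)M$ absent nutrients such that $|\Sigma(A)|\ge(\gamma_+-o(1))M$.*

Equivalently, for small $\xi$, a budget of $\xi M$ optimally chosen compounds lowers the threshold by an amount of order
$$\xi^{2/3}\log^{1/3}(1/\xi),$$
compared with order $\xi$ for random nutrients. Permitting internal compounds as seeds improves only the constant.

### B. Origin of the scaling

Call a compound *missing* if it lies outside $\Sigma$. Call a substrate slot *open* if it holds a missing compound. A reaction is *linear* if it has one open slot and *double* if it has two. The *linear closure* of a set of missing compounds consists of that set and all missing compounds reached from it through linear reactions.

A linear reaction $i'$ is an *ancestor* of a linear reaction $i$ if a sequence of linear reactions leads from $i'$ to $i$, each consuming a missing product of the previous one. The *height* of a missing compound is the supremum of the number of reactions in such a sequence that ends by producing it. The height is zero if there is no linear producer. The height of a linear reaction is one plus the height of its missing substrate.

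The following heuristic guides both proofs. Compounds of height about $\ell$ have density $1/\ell$, and they descend from only about $M/\ell^3$ lineages. By (2), ignition requires an additional density of order $\delta$. This suggests seeding the $\delta^3M$ lineages at height $\ell_0\approx1/\delta$.

Two lineages can share a seed if they have a common ancestor. A reaction of height $\ell$ has about $(\ell/\ell')^2$ ancestors of height $2\ell'$, which fall among $M/\ell'^3$ lineages. So $n$ reactions of height $\ell$ can be paired off at height $\ell'$ provided that $n\ell^4/(\ell'M)\gg1$. With $n\approx M/\ell_0^3$ this reads
$$
\ell'/\ell_0\ll(\ell/\ell_0)^4 .
$$
Each round of pairing halves the number of seeds and multiplies $\log(\ell_0/\ell)$ by four. The height runs out after $H$ rounds, with $4^H\approx\log\ell_0$. The gain is therefore $2^H\approx\sqrt{\log(1/\delta)}$.

## III. SEEDS ON INDIVIDUAL NETWORKS BY PAIRING OF LINEAGES

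For each compound of positive finite height, call its lowest-numbered linear producer of that same height its *main producer*. Passing repeatedly to the main producer and then to its missing substrate traces the *main line* of the compound. The main line of a linear reaction is that of its missing substrate.

For a small constant $\theta\in(0,1]$ and a large constant $K$, set
$$
\ell_0=\lfloor\theta/\delta\rfloor,\qquad \ell_h=\big\lceil \ell_0\,e^{-K(4^h-2^h)}\big\rceil . \tag{3}
$$
Let $H$ be the largest integer with $K4^H\le\frac12\log\ell_0$. The algorithm manipulates disjoint *bundles* of compounds. Each bundle has a *root*, which is a linear reaction whose firing makes the whole bundle available. Different bundles may have the same root.

1. Classify the compounds with heights in $[2\ell_0,3\ell_0)$ according to the reaction of height $\ell_0$ on their main line. Split each class into bundles of $\lceil c_0\ell_0^2\rceil$ compounds rooted at that reaction, where $c_0$ is a small constant. Discard the remainders.
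2. For $h=0,\dots,H-1$, call two bundles *compatible* if their roots have a common ancestor of height $\ell_{h+1}$. Take a maximal matching of compatible bundles. Merge each matched pair, with such an ancestor as its new root, and discard the unmatched bundles.
3. Follow the main line of each final root down to height zero. Output those endpoints that are absent nutrients.

All steps take polynomial time. None of them inspects the contents of the open slots of double reactions.

**Proposition 1.** *Assume (1). There are constants $c_0,K,c_*>0$, independent of $\theta$, such that for $\varepsilon$ small enough the algorithm w.h.p. outputs at most $C2^{-H}M/\ell_0^3$ nutrients, whose linear closure has at least $c_*M/\ell_0$ compounds.*

**Proposition 2.** *Assume (1), let $\varepsilon$ be small, and fix $x>\gamma_u-\gamma_-$. Suppose that $A$ is chosen without inspecting the contents of the open slots of double reactions, and that w.h.p. its linear closure has at least $xM$ compounds. Then w.h.p. $|\Sigma(A)|\ge(\gamma_+-o(1))M$.*

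Part (ii) of the Theorem follows. By (2), we can choose $\theta$ so that $c_*/\ell_0\ge2(\gamma_u-\gamma_-)$. Then $\ell_0\asymp1/\delta$ and $2^H\asymp\sqrt{\log(1/\varepsilon)}$.

A general seed set can do more than this algorithm does, since it may be chosen to exploit the double reactions. Part (i) shows that this gains at most a constant factor. The difficulty is that the position of each seed carries an entropy of order $\log(1/\varepsilon)$, which is too much for a direct union bound.

In Appendix B we reduce a large cascade to a graph of degree at most three. We then delete about $\sqrt{\log(1/\varepsilon)}$ nodes per seed, chosen by a minimum cut. The dual maximum flow shows that the entropy at the cut is compensated by atypically short paths in the remaining graph.

## IV. CONCLUSIONS

Just below a non-degenerate spinodal with $0<\rho_c<1$, the threshold found in [2] is very sensitive to the choice of a few nutrients, and the Theorem gives the exact order of that sensitivity. A polynomial-time pairing procedure is optimal within a constant factor, even in comparison with arbitrary sets of internal compounds.

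We have not determined the leading constant. Our results take $M\to\infty$ before $\varepsilon\to0$, so they do not describe the finite-size critical window. It would also be interesting to know whether the same order governs the number of deletions needed to collapse the upper branch.

## APPENDIX

### A. The residual network

We use the standard local convergence of sparse random graphs. The empirical law of neighbourhoods of any fixed depth converges in probability to the law of a random tree, and their sizes are uniformly integrable. Looking upstream in this tree, each compound has Poisson($\lambda$) producers. Each producer has two substrates with probability $q$ and one otherwise. Also, w.h.p. all degrees are at most $\log M$.

**Lemma 1.** *W.h.p. $|\Sigma|=(\gamma_-+o(1))M$.*

*Proof.* After $t$ parallel rounds, the density of available compounds converges to the $t$-th iterate of $f$ started at $\rho e^{-\lambda}$. These iterates increase to $\gamma_-$, which gives the lower bound.

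For the upper bound we use an exposure of the kind familiar from [5, 12]. Reveal the products and the nutrients. Process the available compounds one at a time, revealing only which substrate slots hold the current compound. If none is left to process, continue with arbitrary compounds.

Call the step at which a slot is revealed its *rank*. At each step, every unrevealed slot is uniform among the unprocessed compounds. The ranks are therefore independent and uniform in $\{1,\dots,M\}$, and independent of the information revealed at the start.

After $xM$ steps, each reaction has all its substrate slots revealed with probability $\tau(x)+o(1)$. The products of these reactions and the available nutrients number $(f(x)+o(1))M$. For $\gamma_-<x<\gamma_u$ this is less than $xM$, so PEI has already stopped. ∎

Thus $\Sigma$ is approximated arbitrarily well by a bounded number of rounds. Local convergence therefore remains valid when compounds are labelled as missing or not. Put
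$$
a=\lambda\tau'(\gamma_-),\qquad w=e^{-\lambda\tau(\gamma_-)},\qquad \chi=aw=f'(\gamma_-).
$$
In the limit, the producers of a compound with zero, one and two open slots form independent Poisson families. Their means are $\lambda\tau(\gamma_-)$, $a(1-\gamma_-)$ and $\lambda q(1-\gamma_-)^2$. A compound that has a producer is missing exactly when the first family is empty, which has probability $w$.

Let $\mathcal F$ record the products, the nutrients, $\Sigma$, the set of open slots, and the contents of all other slots. Replacing the content of an open slot by another missing compound does not change $\Sigma$. Hence, **given $\mathcal F$, the open slots are independent and uniform among the $M'=M-|\Sigma|$ missing compounds.**

For bookkeeping, give each missing compound an *import*. This is a formal reaction with no substrate that produces the compound, and it is used only when the compound is a seed.

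A *chain* of length $L\ge1$ from a reaction $i$, possibly an import, to an open slot $\sigma$ consists of $L-1$ distinct linear reactions leading from a product of $i$ to the content of $\sigma$. These reactions differ from $i$ and from the reaction of $\sigma$. The chain is witnessed by $L$ open slots, the last of which is $\sigma$.

**Lemma 2.** *W.h.p. $\mathcal F$ is such that the following conditional bounds hold for all $i$ and $\sigma$.*

*(a) For every $L\ge1$, a chain of length $L$ from $i$ to $\sigma$ exists with probability at most $C(1-c\delta)^L/M$.*

*(b) For $1\le L\le1/\delta$, a chain of length at least $L$ starts at $i$ with probability at most $C/(L+1)$. The same bound holds for chains ending at $\sigma$.*

*Proof.* Let $\chi_M M'$ be the number of product slots of linear reactions that hold missing compounds. Then $\chi_M\to\chi$, so $\chi_M\le1-c\delta$ w.h.p. Summing over the intermediate reactions bounds the probability in (a) by $2\chi_M^{L-1}/M'$.

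For (b), explore the linear reactions downstream from $i$, or upstream from $\sigma$, to depth $L$. The depth is bounded and the degrees are at most $\log M$. Up to an error $o(1)$, uniform in $i$ and $\sigma$, the exploration is thus a Galton–Watson process with at most two initial individuals.

In either direction the mean offspring is $\chi_M\le1$, and there are at least two children with probability at least $c$. For integers $n\ge0$ and $y\in[0,1]$,
$$1-(1-y)^n\le ny-y^2\,\mathbf 1_{n\ge2}.$$
The survival probabilities therefore satisfy $y_{t+1}\le y_t-cy_t^2$, which gives $y_t\le C/(t+1)$. ∎

### B. The lower bound

Let $\omega>0$ be a small constant, to be chosen last. The constants $C$ in this subsection do not depend on it. Put
$$
B=\lceil\omega\delta^3M\rceil,\qquad p=2\omega\delta^2,\qquad k=\Big\lfloor\frac{B}{4\sqrt{\log(1/\delta)}}\Big\rfloor .
$$
We prove that w.h.p. no set of at most $k$ seeds makes $\delta M$ further reactions fire. Each reaction has at most two products, so Lemma 1 then gives part (i) of the Theorem.

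#### 1. Extracting a kernel

Suppose that such a seed set exists, and choose one as a function of the network. List the imports of its missing seeds, followed by the further reactions in order of firing. Assign to each open slot of a listed reaction a *supplier*, that is, an earlier member of the list that produces its content.

Now mark every non-import reaction with probability $p$, independently of everything else. With probability $1-o(1)$ over the marks, at least $B$ listed reactions are marked.

For a set $J$ of listed non-import reactions, let $D(J)$ consist of $J$ and all its iterated suppliers. Put
$$
g(J)=|J|+\#\{\text{double reactions in }D(J)\}.
$$
Take a maximal set $J_0$ of marked listed reactions with $g(J_0)<B$. Let $i\notin J_0$ be the earliest listed non-import reaction with $g(J_0\cup\{i\})\ge B$. It exists by maximality. Set $J=J_0\cup\{i\}$.

Each of the at most two suppliers of $i$ accounts for at most $B-1-g(J_0)$ double reactions outside $D(J_0)$. Hence
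$$
B\le g(J)\le2B,
$$
and all members of $J$ but at most one are marked.

Regard $D(J)$ as a directed graph, with an arc from supplier to consumer for each open slot. Give each import an incoming *half-edge*. Give each member of $J$ an extra outgoing arc to a new node, called a *leaf*. Then replace each reaction by a directed path made of:

- one *merge* node (two inputs, one output), if the reaction is double;
- $d-1$ *fork* nodes (one input, two outputs), where $d$ is its out-degree;
- its leaf, if it has one, placed last.

These nodes are *located* at that reaction. A reaction that receives no node is suppressed, and its two arcs are concatenated. Call the resulting graph the *kernel*.

The *length* of an edge or half-edge is the number of open slots along it. The kernel has the following properties.

- An edge of positive length is a chain between the locations of its ends. A half-edge of positive length is a chain from an import.
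- Different edges and half-edges use disjoint sets of open slots.
- An edge of length zero joins consecutive nodes with the same location.
- There are at most $k$ half-edges.

Counting inputs and outputs shows that the number of forks is $g(J)$ minus the number of half-edges. The total number $v_0$ of nodes thus satisfies $B\le v_0\le4B$.

#### 2. Cutting the kernel

Give an edge or half-edge of length $L$ the capacity
$$
\kappa(L)=\max\Big(\{1\}\cup\big\{n\in\mathbb N:\ L+1\le\delta^{-1}e^{-(n+1)^2}\big\}\Big).
$$
For small $\delta$, all capacities are at most $\sqrt{\log(1/\delta)}$.

For a set $S$ of nodes, let its *boundary* $\partial S$ consist of the edges and half-edges with exactly one end in $S$. Edges with both ends in $S$ are *inner*. Choose $S$ to minimize
$$
v_0-|S|+\sum_{e\in\partial S}\kappa(e).
$$
Comparison with the set of all nodes shows that the minimum is at most $B/4$. Writing $v=|S|$ and $r=|\partial S|$, we obtain
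$$
\tfrac34B\le v\le4B,\qquad r\le v/3. \tag{4}
$$

For $W\subseteq S$, compare $S$ with $S\setminus W$. This shows that the capacity of the boundary edges meeting $W$ is at most $|W|$ plus the capacity of the edges between $W$ and $S\setminus W$.

By the max-flow min-cut theorem there is then an integer flow $\phi$, which ignores the chemical direction of the edges, with these properties:

- it enters $S$ through every $e\in\partial S$, with $\phi_e=\kappa(e)$;
- it satisfies $0\le\phi_e\le\kappa(e)$ on inner edges;
- each node absorbs zero or one unit.

After cancelling cycles, we may orient all inner edges acyclically in accordance with the flow. Call an acyclic orientation, together with an integer flow that enters through the boundary and has absorptions in $\{0,1\}$, *admissible*. Note that $\sum_{e\in\partial S}\phi_e\le v$.

The next estimate is the source of the square root.

**Lemma 3.** *Fix a graph with $v$ nodes, each of degree one or three when boundary edges are counted. Then*
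$$
\sum_{\rm admissible}\exp\Big(\sum_{e\ \rm boundary}(\phi_e+1)^2-\sum_{e\ \rm inner}(\phi_e+1)^2\Big)\le C^v .
$$

*Proof.* There are at most $C^v$ choices of the orientation and the absorptions. Fix them. With "in" and "out" referring to the flow, the exponent equals
$$
\sum_{\rm nodes}\Big[\sum_{e\ \rm in}(\phi_e+1)^2-2\sum_{e\ \rm out}(\phi_e+1)^2\Big].
$$
Choose the flow node by node, in reverse topological order. It suffices to show that, given the outflows of a node, the exponential of its bracket, summed over its inflows, is bounded. There are four cases.

- With no incoming edge, the bracket is at most zero.
- With one incoming and two outgoing edges, the inflow $\phi$ is determined. It satisfies $\phi+1\le(\phi_1+1)+(\phi_2+1)$. The bracket is at most zero because $(x+y)^2\le2x^2+2y^2$.
- With two incoming edges and one outflow $\phi$, there are at most $\phi+2$ choices. The sum is at most $(\phi+2)\exp[(\phi+2)^2+1-2(\phi+1)^2]\le C$.
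- With no outgoing edge, the total inflow is at most one, and the sum is bounded. ∎

#### 3. Counting certificates

A *certificate* records the graph on $S$ with its boundary edges, the locations of its nodes, the lengths of its inner edges, and the admissible flow. For each edge of positive length entering a node, it also records which open slot is used.

A boundary edge with flow $\phi$ has $\kappa(L)=\phi$. Its length is therefore at least
$$L_\phi=\lfloor\delta^{-1}e^{-(\phi+2)^2}\rfloor.$$
We say that a certificate *occurs* if its leaves lie at distinct reactions, all but at most one of them marked, and if the following events have pairwise disjoint sets of witnessing slots:

- for each inner edge of length $L\ge1$, the existence of a chain of length $L$ between the recorded endpoints;
- for each boundary edge with $L_\phi\ge1$, the existence of a chain of length at least $L_\phi$ that starts or ends, as appropriate, at its node in $S$.

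We have shown that a successful seed set yields, with probability $1-o(1)$ over the marks, an occurring certificate that satisfies (4). It remains to show that w.h.p. there is none.

Condition on $\mathcal F$ as in Lemma 2. We use the van den Berg–Kesten–Reimer inequality [13]. For independent finite-valued variables, it bounds the probability that several events have pairwise disjoint witnesses by the product of their probabilities.

Consider certificates with $v$ nodes, $j$ leaves, $r$ boundary edges and $E$ inner edges, of which $z$ have length zero. Counting degrees gives
$$
2E+r=3v-2j. \tag{5}
$$

The inner edges of length zero divide the nodes into $v-z$ paths. List these paths in non-decreasing order of location. There are at most $N+M$ possible locations, so the number of location sequences is at most $(CM)^{v-z}/(v-z)!$.

Next record the type of each node and the role of each incident edge, which takes at most $C^v$ choices. This determines the inner edges of length zero. The other inner edges are obtained by matching outputs to inputs, in at most $(E-z)!$ ways.

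The marks contribute a factor at most $vp^{j-1}$. By Lemma 2(a), an inner edge of positive length with flow $\phi$ contributes, after summation over its length,
$$
\sum_{L\ge1:\ \kappa(L)\ge\phi}\frac{C(1-c\delta)^L}{M}\le\frac CM\,\delta^{-1}e^{-(\phi+1)^2}.
$$
For $\phi\ge2$ this follows by counting the permitted lengths. For $\phi\le1$ it follows by summing the geometric series. An inner edge of length zero has $\kappa(0)\ge\phi$, and it contributes $1\le C\delta^{-1}e^{-(\phi+1)^2}$.

By Lemma 2(b), a boundary edge contributes at most $C\delta e^{(\phi+2)^2}$. This bound also holds when $L_\phi=0$. Moreover,
$$
\sum_{\partial S}(\phi_e+2)^2\le\sum_{\partial S}(\phi_e+1)^2+5v .
$$
We can now sum over the flows by Lemma 3. Since $(E-z)!\le(3v/2)^{E-z}$ and $(v-z)!\ge v^{v-z}e^{-v}$, the probability that one of these certificates occurs is at most
$$
vp^{j-1}C^v\Big(\frac vM\Big)^{E-v}\delta^{\,r-E}
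=\frac vp\,C^v\Big(\frac{v}{\delta^3M}\Big)^{E-v}\Big(\frac p{\delta^2}\Big)^{j},
$$
where the equality uses (5).

Both $v/(\delta^3M)$ and $p/\delta^2$ are within a constant factor of $\omega$. By (4) and (5),
$$E-v+j=\frac{v-r}2\ge \frac v3.$$
The bound is therefore at most $(v/p)(C\omega^{1/3})^v$. Choose $\omega$ so that $C\omega^{1/3}\le1/2$. Since $v\ge3B/4$, the sum over the polynomially many values of $(v,j,r,z)$ tends to zero. This proves part (i). ∎

### C. Analysis of the algorithm

#### 1. Heights and lineages

Let $x_t$ be the limiting density of missing compounds of height at least $t$. Then
$$
x_0=1-\gamma_-,\qquad x_{t+1}=w(1-e^{-ax_t}).
$$
By (2), $x_t-x_{t+1}\asymp\delta x_t+x_t^2$. Hence $1/x_{t+1}-1/x_t\asymp1+\delta/x_t$. It follows that
$$
x_t\asymp t^{-1},\qquad x_t-x_{t+1}\asymp t^{-2}\qquad(1\le t\le3/\delta). \tag{6}
$$
In this range, the number $W_t$ of compounds of height $t$ thus satisfies $W_t\asymp M/t^2$ w.h.p.

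We condition on $\mathcal F$ and on the heights of all missing compounds and linear reactions. The device of exposing levels before edges is used in [14]. Replacing the missing substrate of a linear reaction by another of the same finite height preserves all heights.

Consequently, **the open slots of linear reactions of finite height are conditionally independent, and those of height $t$ are uniform among the $W_{t-1}$ compounds of height $t-1$.** We refer to these as the slots of height $t$.

**Lemma 4.** *Fix $2\le\ell\le1/\delta$. W.h.p. the main lines of all compounds of height $2\ell-1$ meet at most $Q(\ell)=CM/\ell^3$ reactions of height $\ell$.*

*Proof.* Let $m_t$ be the number of reactions of height $t$ on these lines, for $\ell\le t\le2\ell-1$. Put $W=CM/\ell^2$, so that $W_t\le W$ throughout this range.

The $m_t$ slots choose their compounds independently and uniformly. Each chosen compound has one main producer. Thus w.h.p.
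$$
m_{t-1}\le W(1-e^{-m_t/W})+o(M).
$$
Since $(1-e^{-y})^{-1}\ge y^{-1}+\frac12$, each application of the map $m\mapsto W(1-e^{-m/W})$ increases $1/m$ by at least $1/(2W)$. There are $\ell-1$ steps, so $m_\ell\le2W/(\ell-1)+o(M)$. ∎

**Lemma 5.** *Fix $0<\eta\le1/4$ and integers with $1\le\ell'\le\eta^2\ell$ and $\ell\le1/\delta$. A linear reaction of height $\ell$, chosen using only slots of height greater than $\ell$, has at least $c\eta^3(\ell/\ell')^2$ ancestors of height $2\ell'$ with probability at least $1-C\eta-o(1)$. For two distinct such reactions, these events are asymptotically independent.*

*Proof.* The upstream exploration has bounded depth and uses only unexposed slots. The empirical law of the heights of the linear producers of a compound of given height converges by local convergence. Collisions have probability $o(1)$, both within one exploration and between two. We may therefore work on the limiting tree conditioned on its height.

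Consider the first $n=\lfloor\eta\ell\rfloor$ compounds on the main line. All have height greater than $\ell/2$. Their linear producers of height below $\ell/2$, together with their ancestors, form a Poisson forest.

This forest is the restriction, to trees of height below $\ell/2$, of a forest with Poisson($na(1-\gamma_-)$) independent Galton–Watson trees. The offspring law has mean $\chi$ and a bounded second moment. By (6), the restricted and unrestricted forests differ with probability at most $Cn/\ell\le C\eta$.

In the unrestricted forest, let $Y$ count the reactions of height $2\ell'$ in the first $d=\lfloor\eta^2\ell\rfloor$ generations. Each reaction has this height with probability $\pi\asymp\ell'^{-2}$. Since $d\le1/\delta$, we have $\chi^d\asymp1$, and so $\mathbb EY\asymp nd\pi$.

Two reactions of equal height cannot be ancestors of one another, so their subtrees are independent. Summing over the point where their lines of descent separate gives
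$$
\operatorname{Var}Y\le Cn(d\pi+d^3\pi^2).
$$
Chebyshev's inequality now yields
$$
\mathbb P\big(Y<\tfrac12\mathbb EY\big)\le\frac{C\ell'^2}{\eta^3\ell^2}+C\eta\le C\eta .
$$
Finally, $\mathbb EY\ge c\eta^3(\ell/\ell')^2$. ∎

#### 2. Proof of Proposition 1

Let $n_h$ be the number of bundles after $h$ rounds of pairing. By (6), the number of compounds with heights in $[2\ell_0,3\ell_0)$ is of order $M/\ell_0$. By Lemma 4, they fall into at most $Q(\ell_0)$ classes. For $c_0$ small, at most half of them are discarded, so
$$
n_0\asymp M/\ell_0^3 .
$$

Put $\eta_h=\eta_02^{-h}$. We show by induction that w.h.p.
$$
n_{h+1}\ge\tfrac12(1-C\eta_h)\,n_h\qquad(0\le h<H). \tag{7}
$$
Here $C$ does not depend on $\eta_0$ or $K$. First choose $\eta_0\le 1/4$ so that $\prod_h(1-C\eta_h)\ge1/2$. The induction then maintains
$$
2^{-h-1}n_0\le n_h\le2^{-h}n_0 .
$$

Fix $h$ and write $\ell=\ell_h$, $\ell'=\ell_{h+1}$, $\eta=\eta_h$. By (3) and the definition of $H$, we have $\ell'\ge\sqrt{\ell_0}$ and
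$$
\frac\ell{\ell'}\ge\tfrac12e^{2K4^h},\qquad \frac{\ell^4}{\ell_0^3\,\ell'}\ge\tfrac12e^{2K2^h}. \tag{8}
$$
For $K$ large, Lemma 5 applies at every level. The current bundles and their roots depend only on slots of height greater than $\ell$.

Call a bundle *good* if its root has at least $R=\lceil c\eta^3(\ell/\ell')^2\rceil$ ancestors of height $2\ell'$, where $c$ is the constant of Lemma 5.

A reaction is the root of at most $M^{o(1)}$ bundles. Indeed, the bundles are disjoint, they lie within a bounded distance of their roots, and all degrees are at most $\log M$. Lemma 5 and Chebyshev's inequality therefore show that w.h.p. all but $C\eta n_h$ bundles are good.

Now expose all slots of height greater than $\ell'$, except those of height exactly $2\ell'$. This determines the good bundles and their ancestors of height $2\ell'$. It also determines the main lines from height $2\ell'-1$ to height $\ell'$. By Lemma 4, these lines end in at most $Q=Q(\ell')$ reactions.

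View those reactions as urns. Each reaction of height $2\ell'$ throws one ball, by choosing its substrate and following the main line. The balls are independent and identically distributed.

Put $u=\lceil\eta n_h\rceil$, and consider $2u$ good bundles. If two of them share an ancestor of height $2\ell'$, they are compatible. Otherwise, the first $u$ and the last $u$ bundles throw two independent sets of at least $b=uR$ balls. There is a compatible pair whenever the two sets share an urn.

Urns of probability at least $1/(2Q)$ carry at least half of the total probability. As long as the occupied urns carry less than $1/4$, each ball enters a new such urn with probability at least $1/4$.

By a Chernoff bound, except with probability $e^{-cb}$, the first set occupies urns of total probability at least $\min\{1/4,\,b/(16Q)\}$. The two sets thus miss each other with probability at most
$$
2\exp\big[-c\,u\min\{R,\ uR^2/Q\}\big].
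$$

There are at most $(e/\eta)^{2u}$ choices of the $2u$ bundles. By (8),
$$
R\ge c\eta_h^3e^{4K4^h},\qquad
\frac{uR^2}{Q}\ge c\eta_h^7\,2^{-h}\frac{\ell^4}{\ell_0^3\,\ell'}\ge c\eta_h^7\,2^{-h}e^{2K2^h}.
$$
Choose $K$ so large that both quantities exceed a sufficiently large multiple of $\log(e/\eta_h)$, for all $h$ at once. Since $u$ is linear in $M$, a union bound shows that w.h.p. every set of $2u$ good bundles contains a compatible pair.

A maximal matching therefore leaves fewer than $2u$ good bundles unmatched. This proves (7). The new bundles and roots depend only on slots of height greater than $\ell'$, as the induction requires.

It remains to analyse step 3. The main line of a final root uses unexposed slots, and it ends at a uniformly random compound of height zero. There are $((1-\rho)e^{-\lambda}+o(1))M$ absent nutrients, all of height zero, and $1-\rho\ge1-\rho_c>0$. Lines from distinct roots are asymptotically independent.

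The same Chebyshev argument shows that w.h.p. the lines of at least $cn_H$ bundles end at absent nutrients. The output has at most $n_H\le C2^{-H}M/\ell_0^3$ elements. Its linear closure contains these bundles, and hence at least
$$
c\,n_H\,2^H\ell_0^2\ge c_*M/\ell_0
$$
compounds. ∎

#### 3. Proof of Proposition 2

Condition on $\mathcal F$ and on the open slots of all linear reactions. The open slots of double reactions are still independent and uniform.

Starting from $A$, process the missing compounds one at a time as they become available, revealing which of these slots hold them. As in Lemma 1, the slots receive independent uniform ranks in $\{1,\dots,M'\}$. The ranks are independent of the conditioning.

Let $\mathcal D(y)$ be the set of double reactions whose two ranks are at most $yM$. If at least $yM$ missing compounds become available, then all of $\mathcal D(y)$ fires. The linear closure of its missing products then becomes available too.

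The set $\mathcal D(y)$ contains each double reaction independently with probability $(yM/M')^2+o(1)$, regardless of the linear reactions. By local convergence, this closure has density at least $V(y)-o(1)$, where $V(y)$ is the unique positive solution of
$$
V=w\big(1-e^{-aV-\lambda qy^2}\big).
$$

The right-hand side is increasing and concave in $V$, and it is positive at $V=0$. At $V=y$ it equals $f(\gamma_-+y)-\gamma_-$. Consequently,
$$
V(y)>y\qquad\text{whenever }\gamma_u<\gamma_-+y<\gamma_+ .
$$
Also, $V$ is continuous.

Start from $y_0=x$ and put $y_{t+1}=(y_t+V(y_t))/2$ for as long as $y_t<\gamma_+-\gamma_-$. This deterministic sequence either reaches $\gamma_+-\gamma_-$ or converges to it. By induction, for each fixed $t$, w.h.p. at least $y_tM$ missing compounds become available. Together with Lemma 1, this gives $|\Sigma(A)|\ge(\gamma_+-o(1))M$. ∎
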